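# Closed-form densities for Pitman–Yor processes and normalized random measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Few discrete nonparametric priors are known to have explicit finite-dimensional densities. We determine all the parameters for which the Pitman–Yor process, and hence the Pitman–Yor multinomial process, has an elementary density on the simplex. With four or more cells the discount must be 0 or 1/2. With three cells there is exactly one further family, with discount 1/3, which we obtain in radicals. With two cells there are some cases with integer concentration and five sporadic families. If the discount is irrational and there are at least three cells, the density is not even differentially algebraic. We then consider homogeneous normalized random measures whose increments have positive, continuously differentiable densities. Among these, only the Dirichlet and normalized inverse Gaussian processes have densities that can be written with a bounded number of sums and products over the cells, uniformly over partitions and total masses. This holds even if arbitrary continuous special functions are allowed.

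## 1 Introduction

The most direct description of a random probability measure is the law of the masses it assigns to the cells of a finite partition. For the Dirichlet process (Ferguson, 1973) this law has a simple density. Explicit densities in every dimension were later found for the Pitman–Yor process with discount $\sigma=1/2$ (Carlton, 2002) and for the normalized inverse Gaussian process (Lijoi et al., 2005). Favaro et al. (2011) combined gamma and inverse Gaussian coordinates to obtain further laws on the simplex. The absence of other examples has been remarked upon, for instance by Scricciolo (2012). To our knowledge it has not been established whether more formulas remain to be found.

The question arises in concrete form for the Pitman–Yor multinomial process of Lijoi et al. (2019), a prior with $H$ atoms whose weights follow a finite-dimensional Pitman–Yor law, called *ratio-stable*. Those authors record the two known densities and handle the general case through latent variables. The lack of a simple stable density does not settle the matter, because normalization can simplify a law. Indeed, with two cells and zero concentration the density is elementary for every $\sigma$ (Lamperti, 1958). Transforms of the multivariate law go back to Barlow et al. (1989). James et al. (2008) and James (2010) give integral formulas and further explicit cases for two cells.

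We answer the question for three meanings of "closed form". Theorem 1 lists all the ratio-stable laws with an elementary density, and the list includes families that appear to be new. Theorem 2 identifies those that are differentially algebraic, which is necessary for a representation through the classical special functions. Theorem 3 goes beyond the Pitman–Yor family. Under a smoothness assumption, it shows that the gamma and inverse Gaussian constructions are the only ones whose formulas need a bounded number of sums and products as the dimension grows.

The first two results rest on a reduction to two cells, on the Liouville theory of Ax (1971) and Rosenlicht (1976), and on the hypergeometric monodromy theory of Beukers and Heckman (1989). The third uses a cut-and-paste argument from communication complexity (Yao, 1979; Abelson, 1980). It is close in spirit to the characterizations of scale families with sufficient statistics (Ferguson, 1962) and of exact saddlepoint approximations (Daniels, 1980). All proofs are in the Supplementary Material.

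## 2 Ratio-stable densities

Let $\sigma\in[0,1)$, $\alpha>-\sigma$ and $H\ge2$, and let $p_1,\dots,p_H$ be positive with unit sum. The ratio-stable law $\mathrm{RS}(\sigma,\alpha;p_1,\dots,p_H)$ is the law of the masses that a Pitman–Yor process assigns to cells with baseline probabilities $p_j$. The Pitman–Yor multinomial weights correspond to $p_j=1/H$.

For $\sigma=0$ this is a Dirichlet law. For $\sigma>0$, take independent variables $J_j$ with Laplace transforms $\exp(-p_j\lambda^\sigma)$, tilt their joint law by $(\sum_jJ_j)^{-\alpha}$, and normalize (Pitman and Yor, 1997). Throughout we write $\beta=\alpha/\sigma$ and

$$
m(z)=\sum_{n\ge0}m_nz^n,\qquad m_n=\frac{(-1)^n}{n!\,\Gamma(1-\sigma-\sigma n)},
$$

for the Mittag-Leffler density.

**Definition 1.** An analytic function of $x=(x_1,\dots,x_d)$ is *elementary* if, on some open set, it belongs to a field obtained from $\mathbb C(x)$ by finitely many successive adjunctions of algebraic functions, exponentials and logarithms. It is *differentially algebraic* if it generates, together with all its partial derivatives, a field of finite transcendence degree over $\mathbb C$.

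Arbitrary complex constants are allowed, so the normalizing constant plays no role. Real powers, trigonometric functions and their inverses are elementary. Every elementary function is differentially algebraic.

**Proposition 1.** *Let $\sigma>0$ and $z_j=p_jx_j^{-\sigma}$. The ratio-stable density is*

$$
f(x)=\frac{\sigma^{H-1}\Gamma(\alpha+1)}{\Gamma(\beta+1)}\,\Phi_{H,\beta}(z)\prod_{j=1}^H\frac{z_j}{x_j},\qquad 
\Phi_{H,\beta}(z)=\int_0^\infty v^{\beta+H-1}\prod_{j=1}^H m(vz_j)\,dv. \tag{1}
$$

*The function $\Phi_{H,\beta}$ is holomorphic near every nonzero point of $[0,\infty)^H$, and for small $z_1$*

$$
\Phi_{H,\beta}(z)=\sum_{k\ge1}m_{k-1}\,z_1^{k-1}\,\Phi_{H-1,\beta+k}(z_2,\dots,z_H). \tag{2}
$$

*If $\sigma$ is rational, then $\Phi_{H,\beta}(z_1,\dots,z_{H-1},1)$ is holonomic: its partial derivatives span a finite-dimensional space over the rational functions.*

The function $\Phi_{H,\beta}$ is homogeneous, and the map from $x$ to the ratios $z_j/z_H$ is elementary with elementary inverse. Hence $f$ has either property of Definition 1 exactly when $\Phi_{H,\beta}(\cdot,1)$ has it, whatever the $p_j$.

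## 3 Elementary densities

Expansion (2) links the law with parameters $(\alpha,H)$ to all the laws with parameters $(\alpha+k\sigma,H-1)$ and $k\sigma\notin\mathbb Z$. A closed form in one dimension therefore forces many closed forms in the dimension below. This leads to a complete classification.

**Theorem 1.** *The density of $\mathrm{RS}(\sigma,\alpha;p_1,\dots,p_H)$ is elementary if and only if one of the following holds:*

*(i) $\sigma=0$ or $\sigma=1/2$;*

*(ii) $H=2$, $\alpha$ is an integer, and either $\alpha\le1$, or $\alpha/\sigma$ is an integer, or $2/\sigma$ is an integer;*

*(iii) $H=2$ and $(\sigma,\alpha)$ appears in Table 1;*

*(iv) $H=3$, $\sigma=1/3$ and $\alpha\in\{1/2,3/2,5/2,\dots\}$.*

*In cases (iii) and (iv) the density is an algebraic function.*

| $\sigma=1/b$ | $\alpha$ modulo 1 | $(b,k)$ |
|---|---|---|
| 1/3 | ±1/6 | (3,3) |
| 1/3 | ±1/4 | (3,4) |
| 1/3 | ±1/10, ±3/10 | (3,5) |
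| 1/4 | ±1/6 | (4,3) |
| 1/5 | ±1/6 | (5,3) |

Table 1: The sporadic families with two cells. Here $k$ is the denominator of $\alpha+1/2$.

The pairs $(b,k)$ are the symbols of the five Platonic solids. The underlying algebraic hypergeometric functions are known (Schwarz, 1873; Beukers and Heckman, 1989). The theorem identifies them as Pitman–Yor densities and shows that nothing else occurs.

In particular, the Pitman–Yor multinomial prior with $H\ge4$ has an elementary density only in the two known cases. Taking $\alpha=0$, the generalized arcsine law of Barlow et al. (1989) on three or more rays has an elementary density only in the Brownian case.

The family in (iv) can be displayed explicitly.

**Proposition 2.** *Let $\sigma=1/3$ and $\alpha=n+1/2$, with $n\ge0$ an integer. Define $X_i$ and $\tau_i$ $(i=1,2)$ by*

$$
X_1(1-X_2)=(z_1/z_3)^3,\quad X_2(1-X_1)=(z_2/z_3)^3,\quad
\frac{\tau_i(8-\tau_i^3)}{1+\tau_i^3}=\{256X_i(1-X_i)\}^{1/3},
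$$

*choosing the solutions that are small and positive when $z_1/z_3$ and $z_2/z_3$ are. Then*

$$
\Phi_{3,\beta}(z)=\frac{2^{1/3}\sqrt3}{4\pi}\Big(\frac3{z_3}\frac{\partial^2}{\partial z_3^2}\Big)^{n+1}\frac3{z_3}\frac{\partial}{\partial z_3}
\left[z_3^{1/2}\,\frac{2+2\tau_1+2\tau_2-\tau_1\tau_2}{\{(1+\tau_1^3)(1+\tau_2^3)\}^{1/4}}\right].
$$

*The identity extends to the whole positive orthant by analytic continuation.*

The $X_i$ solve quadratic equations and the $\tau_i$ solve quartic ones, so this density is expressible in radicals.

## 4 Representation through special functions

One may hope to do better by admitting special functions. Bessel, Airy, generalized hypergeometric, Meijer $G$ and elliptic functions with fixed parameters are all differentially algebraic. So is anything obtained from them by arithmetic, composition, inversion and indefinite integration.

**Theorem 2.** *The density of $\mathrm{RS}(\sigma,\alpha;p_1,\dots,p_H)$ is differentially algebraic if and only if $\sigma$ is rational, or $H=2$ and $\alpha$ is an integer.*

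Thus, for irrational $\sigma$ and $H\ge3$, no finite expression in these functions represents the density, even on a small open set. For rational $\sigma$, iterating (2) gives a finite sum of hypergeometric series in $H-1$ variables. The next section shows that, unless $\sigma$ is 0 or 1/2, these variables cannot be compressed into a bounded number of sums.

## 5 Normalized random measures

Let $\rho$ be an infinite Lévy measure on $(0,\infty)$ with Laplace exponent $\psi(\theta)=\int(1-e^{-\theta s})\rho(ds)<\infty$. We assume that, for every $t>0$, the law with Laplace transform $e^{-t\psi}$ has a density $f_t$ that is positive and continuously differentiable on $(0,\infty)$.

Let $t_1,\dots,t_H>0$ have sum $c$, and let $h$ be a strictly positive function with $\int hf_c=1$. Consider the density on the simplex

$$
F(x)=\int_0^\infty s^{H-1}h(s)\prod_{j=1}^Hf_{t_j}(sx_j)\,ds. \tag{3}
$$

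When $h=1$, this is the finite-dimensional density of a homogeneous normalized random measure with total mass parameter $c$ (Regazzini et al., 2003). General $h$ gives Poisson–Kingman priors, including the Pitman–Yor process.

**Definition 2.** A real function $F$ on the open simplex has a *formula with $r$ sums* if, at every point,

$$
F(x)=\Psi(S_1,\dots,S_r),\qquad S_i=\sum_{j=1}^HT_{ij}(x_j,S_1,\dots,S_{i-1}),
$$

where the $T_{ij}$ are continuous real functions and $\Psi$ is arbitrary.

All these functions may depend on $H$ and on the parameters. A product of positive factors over the cells counts as one sum, and later sums may use earlier ones. Sums over pairs of cells are not primitive operations. The Dirichlet density needs one sum, and every function has a formula with $H-1$ sums.

**Theorem 3.** *Under the above assumptions the following hold.*

*(a) If $\rho(ds)=As^{-1-\sigma}e^{-\tau s}ds$ with $\sigma=0$ or $\sigma=1/2$, then every finite-valued density (3) has a formula with two sums.*

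*(b) For every other $\rho$ and every $H$, there are $t_1,\dots,t_H$ such that any formula for (3) has at least $H/4-1$ sums, whatever $h$. If $t\mapsto f_t(s)$ is real-analytic for each $s$, the $t_j$ can be chosen with any prescribed sum $c$.*

*(c) If $\rho$ is stable with index $\sigma\ne1/2$, the bound in (b) holds with $t_1=\dots=t_H$.*

The two cases in (a) are the gamma and inverse Gaussian measures, the latter including the 1/2-stable one. There is no intermediate behaviour: either two sums suffice in all dimensions, or the number needed in the worst case is of order $H$. Part (c) covers the Pitman–Yor multinomial process and its normalized generalized gamma analogue.

## A Supplementary material

### Background on elementary and hypergeometric functions

Elementary functions are closed under differentiation and composition. Being elementary is also preserved by isomorphisms of differential fields over $\mathbb C(z)$. To see this, extend the isomorphism up the tower, choosing a root at each algebraic step and an exponential or logarithm at each transcendental step. Analytic continuations and Galois conjugates of elementary functions are therefore elementary.

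We use four standard results. Write $\vartheta=t\,d/dt$.

**(B1) Picard–Vessiot theory** (van der Put and Singer, 2003, Chapter 1 and Appendix D). A holonomic function $\Phi$ and its conjugates generate a Picard–Vessiot field $N$ over $\mathbb C(z)$. Its Galois group $G$ contains the monodromy group. The Lie algebra of $G$ consists of the $\mathbb C(z)$-derivations of $N$ that commute with all partial derivatives. The fixed field $K$ of the identity component $G^0$ is algebraic over $\mathbb C(z)$. If $G^0$ is abelian, it is a product of additive and multiplicative groups. Then $\Phi$ is a polynomial over $K$ in elements $y\in N$ such that either $y$ or $\log y$ has all its first partial derivatives in $K$.

**(B2) Liouville's theorem** (Rosenlicht, 1976). An elementary function with algebraic first partial derivatives equals $u_0+\sum_ic_i\log u_i$, with the $u_i$ algebraic and the $c_i$ constant.

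**(B3) Chebyshev's theorem** (Ritt, 1948). For rational $\mu,\nu$, the integral $\int t^\mu(1-t)^\nu dt$ is elementary exactly when one of $\mu$, $\nu$, $\mu+\nu$ is an integer.

**(B4) Hypergeometric monodromy** (Beukers and Heckman, 1989, Sections 2–4). Let $\mathcal A$ and $\mathcal D$ be lists of $d$ real numbers, disjoint modulo 1, and consider

$$
\prod_{D\in\mathcal D}(\vartheta+D-1)\,y=t\prod_{A\in\mathcal A}(\vartheta+A)\,y. \tag{4}
$$

Its monodromy group is irreducible. The local monodromies $h_0$ and $h_\infty$ have eigenvalues $e^{-2\pi iD}$ and $e^{2\pi iA}$, and $h_1-I$ has rank one. Up to conjugacy, the group is generated by the companion matrices of the polynomials with roots $e^{2\pi iA}$ and $e^{2\pi iD}$. It preserves a definite Hermitian form exactly when $\mathcal A$ and $\mathcal D$ interlace modulo 1. For rational parameters, all solutions are algebraic if $\ell\mathcal A$ and $\ell\mathcal D$ interlace for every integer $\ell$ coprime to the denominators.

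An elementary expression may be singular on a hyperplane even where the function it represents is holomorphic. The next lemma deals with this point. Its first part uses the derivation method of Ax (1971) and Rosenlicht (1976), and we claim no novelty for that part.

**Lemma 1.** *Let $\Phi$ be holonomic and elementary.*

*(a) The group $G^0$ is abelian. Hence the monodromy group has an abelian normal subgroup of finite index.*

*(b) If $\Phi$ is holomorphic near the origin, its Taylor coefficients with respect to $z_1$ are elementary functions of the other variables.*

*Proof.* (a) The field $N$ lies in an elementary tower $E$. Let $\theta_1,\dots,\theta_n$ be the generators at the transcendental steps. For $c\in\mathbb C^n$, define a $\mathbb C(z)$-derivation $X_c$ of $E$ recursively by

$$
X_c\theta_i=\frac{X_cu_i}{u_i}+c_i\ \text{ if }\theta_i=\log u_i,\qquad
X_c\theta_i=\theta_i(X_cu_i+c_i)\ \text{ if }\theta_i=e^{u_i},
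$$

with the unique extension at algebraic steps. By induction along the tower, the $X_c$ commute with each other and with the partial derivatives. By triangularity, they span all $\mathbb C(z)$-derivations of $E$ over $E$.

Write an element of the Lie algebra of $G$ as an $E$-linear combination of linearly independent restrictions $X_c|_N$. Taking commutators with the partial derivatives shows that the coefficients are constant. Thus the element is itself some $X_c|_N$, and the Lie algebra is abelian.

(b) By (a), (B1) and (B2), $\Phi$ is a polynomial in algebraic functions, their logarithms, and functions $e^{u_0}\prod_i u_i^{c_i}$ with algebraic $u_i$. Continue this identity to a punctured neighbourhood of a generic point of $\{z_1=0\}$, and expand the algebraic functions in Puiseux series in $w=z_1^{1/l}$. This gives a finite sum

$$
\Phi=\sum_{q,c,j} e^{q}\,w^c(\log w)^jR_{q,c,j}.
$$

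Here each $q$ is a polynomial in $1/w$ without constant term, and the exponents $c$ include 0 and are distinct modulo 1. Each $R_{q,c,j}$ is a convergent Laurent series in $w$, with finite principal part and elementary coefficients. For generic values of the other variables, the functions $e^qw^c(\log w)^j$ are linearly independent over meromorphic germs. Hence $\Phi=R_{0,0,0}$. ∎

The necessity in (B3) extends to real exponents. Suppose that none of $\mu,\nu,\mu+\nu$ is an integer and that one of them is irrational. The monodromy acts on the integral by affine maps. It contains a map whose multiplier has infinite order. It also contains the translation by the Pochhammer integral, a nonzero multiple of $B(\mu+1,\nu+1)\ne0$. Such a group has no abelian subgroup of finite index, so Lemma 1(a) applies.

### Proofs of Propositions 1 and 2

We recall some properties of $m$ (Wright, 1940; Zolotarev, 1986). It is entire, of order $q=1/(1-\sigma)$ and finite type, and is $O\{\exp(-c|z|^q)\}$ in a sector around the positive axis, for some $c>0$. Moreover,

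$$
\int_0^\infty v^sm(v)\,dv=\frac{\Gamma(1+s)}{\Gamma(1+\sigma s)}\qquad(s>-1),
$$

and $J_j$ has density $\sigma p_js^{-1-\sigma}m(p_js^{-\sigma})$.

Integrating out the total mass $s$ and putting $v=s^{-\sigma}$ gives (1). The growth bounds give holomorphy and justify termwise integration, which yields (2). With $n=n_1+\dots+n_{H-1}$, they also give

$$
\Phi_{H,\beta}(z_1,\dots,z_{H-1},1)=\sum_{n_1,\dots,n_{H-1}\ge0}\frac{\Gamma(\beta+H+n)}{\Gamma\{1+\sigma(\beta+H-1+n)\}}\prod_{j<H}m_{n_j}z_j^{n_j}. \tag{5}
$$

For rational $\sigma$, both $m_n$ and the displayed gamma ratio satisfy linear recurrences with polynomial coefficients. Thus (5) is the Hadamard product of $\prod_jm(z_j)$ and a divided difference of a holonomic formal series in one variable. It is holonomic by Lipshitz (1988). This proves Proposition 1.

Now let $\sigma=1/3$, so that $m''(z)=zm(z)/3$. With $n=n_1+n_2$, define

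$$
U(z)=-\sum_{n_1,n_2\ge0}\frac{\Gamma(n-1/2)}{\Gamma(n/3+1/6)}\,m_{n_1}m_{n_2}\,z_1^{n_1}z_2^{n_2}z_3^{1/2-n}.
$$

The integral defining $\Phi_{3,\beta}$ converges for $\beta>-3$. By (5) and the equation for $m$,

$$
\Phi_{3,-3/2}=\frac3{z_3}\frac{\partial U}{\partial z_3},\qquad 
\Phi_{3,\beta+3}=\frac3{z_3}\frac{\partial^2\Phi_{3,\beta}}{\partial z_3^2}.
$$

It remains to evaluate $U$ at $z_3=1$. Since $m_n=0$ for $n\equiv2\pmod3$, write $n_i=e_i+3k_i$ with $e_i\in\{0,1\}$. Put $e=e_1+e_2$, $c_0=2/3$ and $c_1=4/3$. The triplication formula gives

$$
U=\frac{\sqrt3}{2\pi}\sum_{e_1,e_2}C_e\,z_1^{e_1}z_2^{e_2}\,F_4\Big(\frac e3+\frac12,\frac e3-\frac16;c_{e_1},c_{e_2};z_1^3,z_2^3\Big),
$$

where $F_4$ is Appell's series, $C_0=2^{1/3}$, $C_1=1$ and $C_2=-2^{-4/3}$. Each term satisfies the condition $c+c'=a+b+1$ of Bailey's (1935) formula

$$
F_4\{a,b;c,c';X_1(1-X_2),X_2(1-X_1)\}={}_2F_1(a,b;c;X_1)\,{}_2F_1(a,b;c';X_2).
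$$

After Euler's transformation we obtain $U=(\sqrt3/2\pi)\sum C_e\,y_{e_1}(X_1)y_{e_2}(X_2)$, where

$$
y_0(X)={}_2F_1(\tfrac12,-\tfrac16;\tfrac23;X),\qquad y_1(X)=X^{1/3}{}_2F_1(\tfrac16,\tfrac56;\tfrac43;X).
$$

Put $X=\xi(\xi+2)^3/(2\xi+1)^3$ and $\tau^3=4\xi(1+\xi)$. The tetrahedral evaluations (Vidūnas, 2013), which can be checked by substitution in the hypergeometric equation, read

$$
y_0=(1+\tau^3)^{-1/4},\qquad y_1=2^{1/3}\tau(1+\tau^3)^{-1/4}.
$$

Finally, $256X(1-X)=\tau^3(8-\tau^3)^3/(1+\tau^3)^3$. Substitution proves Proposition 2. ∎

### Proof of Theorem 1

Case (i) is known. For $\sigma=1/2$ it follows from (1), since $m(z)=\pi^{-1/2}e^{-z^2/4}$. Case (iv) follows from Proposition 2. Assume from now on that $\sigma\notin\{0,1/2\}$. We use Theorem 2, whose proof below relies only on Proposition 1 and on (6).

For two cells put $\varphi(z)=\Phi_{2,\beta}(z,1)$ and $\omega=-e^{i\pi\sigma}$. By (5) and the reflection formula,

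$$
-2\pi i\sigma z\varphi(z)=\Xi(\omega z)-\Xi(\bar\omega z),\quad
\Xi(z)=\sum_{n\ge1}\gamma_nz^n,\quad 
\gamma_n=\frac{\Gamma(n+\beta)\Gamma(\sigma n)}{\Gamma(n)\Gamma(\sigma n+\alpha)}. \tag{6}
$$

*Step 1: two cells and integer $\alpha$.* If $\alpha=0$, then $\Xi$ is rational. If $\alpha\ge1$, partial fractions show that $\Xi$ is a linear combination of

$$
\Xi_j(z)=z^{-j/\sigma}I_j(z),\qquad I_j(z)=\int_0^zs^{j/\sigma}(1-s)^{-\beta-1}ds\qquad(0\le j<\alpha).
$$

Conversely, $\Xi_j$ is a nonzero multiple of $\prod_{i\ne j}(\sigma z\,d/dz+i)\,\Xi$, with the product over $0\le i<\alpha$.

If $\beta$ is an integer, every $I_j$ is elementary by (B3). Suppose that $\beta$ is not an integer and $\varphi$ is elementary. Then a combination of $I_j(\omega z)$ and $I_j(\bar\omega z)$ with nonzero coefficients is elementary. Continuation around $z=1/\omega$ multiplies the first term by $e^{-2\pi i\beta}$, up to an additive constant, and fixes the second. Hence $I_j$ is elementary.

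By (B3) and its extension, $\varphi$ is therefore elementary exactly when, for each $1\le j<\alpha$, one of $j/\sigma$, $\alpha/\sigma$ and $(\alpha-j)/\sigma$ is an integer. Condition (ii) implies this. Conversely, let $\alpha\ge2$, with neither $\alpha/\sigma$ nor $2/\sigma$ an integer. Taking $j=1$ forces $(\alpha-1)/\sigma\in\mathbb Z$, so $\alpha>2$. Taking $j=2$ then forces $(\alpha-2)/\sigma\in\mathbb Z$. Thus $1/\sigma\in\mathbb Z$, a contradiction.

All remaining cases with irrational $\sigma$ are excluded by Theorem 2. Write $\sigma=a/b$ in lowest terms, so that $b\ge3$. In Steps 2–4 we have $H=2$ and $\alpha\notin\mathbb Z$. Averaging (6) over roots of unity shows that $\varphi$ is elementary exactly when all the series

$$
y_r(z)=\sum_{n\ge0}\gamma_{r+bn}z^{r+bn}\qquad(1\le r<b)
$$

are elementary.

*Step 2: integer $\beta$ is impossible.* Suppose that $\beta$ is an integer, necessarily positive, and that $\varphi$ is elementary. Since $b\ge3$, we can choose $r$ so that $\mu=\sigma r$ satisfies $\mu+\alpha\notin\mathbb Z$. Put

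$$
u(t)=\sum_{n\ge0}\frac{\Gamma(\mu+n)}{\Gamma(\mu+\alpha+n)}t^n,\qquad g(t)=t^{1-\mu-\alpha}(1-t)^{\alpha-1}.
$$

The recurrence for the coefficients gives

$$
(u/g)'=\frac{\Gamma(\mu)}{\Gamma(\mu+\alpha-1)}\,t^{\mu+\alpha-2}(1-t)^{-\alpha}.
$$

Hence $u$ is not elementary, by (B3). Also, $u'-(g'/g)u$ is rational.

Set $t=z^{1/\sigma}$ and let $P(x)=(x/\sigma)_\beta$ be the ascending factorial. Then

$$
a\,t^{-\mu}y_r=\sum_{\zeta^a=1}\{P(\mu+\vartheta)u\}(\zeta t)=R(t)+\sum_{\zeta^a=1}R_\zeta(t)u(\zeta t),
$$

with $R$ and the $R_\zeta$ rational. Here $R_1=\{P(\mu+\vartheta)g\}/g$ is nonzero, since it has a pole of order $\beta$ at $t=1$.

If $\zeta\ne1$ and $R_\zeta\ne0$, apply the operator $d/dt-\{\log(R_\zeta(t)g(\zeta t))\}'$. It preserves the form of the sum and removes the term indexed by $\zeta$. It leaves a nonzero coefficient of $u(t)$, because $g(t)/g(\zeta t)$ has a branch point at 1 and so is not rational. Repeating this shows that $u$ is elementary, a contradiction.

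*Step 3: a monodromy condition.* Now let $\alpha,\beta\notin\mathbb Z$, and put $\eta=\beta/b=\alpha/a$. Define

$$
\mathcal A=\{\eta+j/b\}\cup\{i/a\},\qquad \mathcal D=\{j/b\}\cup\{\eta+i/a\}\qquad(1\le j<b,\ 1\le i<a).
$$

These lists have $d=a+b-2$ elements each and are disjoint modulo 1. We have

$$
\frac{\gamma_{n+b}}{\gamma_n}=\frac{\prod_{A\in\mathcal A}(n/b+A)}{\prod_{D\in\mathcal D}(n/b+D)},
$$

and $1-r/b\in\mathcal D$. Thus every $y_r$ solves (4) in the variable $t=z^b$.

Suppose that $\varphi$ is elementary. By irreducibility and Lemma 1(a), the monodromy group $M$ of (4) has an abelian normal subgroup $M_0$ of finite index. By Clifford's theorem, the solution space is the direct sum of the weight spaces $V_1,\dots,V_k$ of $M_0$, which $M$ permutes transitively.

We first show that $\eta$ is rational. Otherwise the exceptional eigenvalue $e^{2\pi i(a-b)\eta}$ of $h_1$ has infinite order. A power of $h_1$ then lies in $M_0$ and has the same eigenspaces as $h_1$. It follows that all the $V_i$ are lines and that $h_1$ preserves each of them. So $h_0$ permutes $d$ lines cyclically, and all differences within $\mathcal D$ lie in $\mathbb Z/d$. If $a\ge2$, one such difference is irrational. If $a=1$, one equals $1/b$, whereas $d=b-1$. Both are impossible.

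Next we show that $M$ is bounded. The permutation action defines a connected cover of the sphere of degree $k$, branched at most over $0$, $1$ and $\infty$. Since $h_1-I$ has rank one, $h_1$ induces the identity or a transposition. By the Riemann–Hurwitz formula,

$$
2\,\mathrm{genus}-2\le-2k+2(k-1)+1=-1,
$$

so the cover has genus zero. The stabilizer of $V_i$ is therefore generated by conjugates of powers of $h_0$, $h_1$ and $h_\infty$. Their eigenvalues have modulus one, so the determinant on $V_i$ has modulus one throughout the stabilizer. Hence $M_0$ acts on each $V_i$ by scalars of modulus one, and $M$ is bounded.

A bounded group preserves a definite Hermitian form, so $\mathcal A$ and $\mathcal D$ interlace. Let $Q$ be the denominator of $\eta$. Cyclotomic automorphisms, applied to the companion matrices, replace $\eta$ by $\ell\eta$ for any $\ell$ coprime to $Q$. They preserve the existence of an abelian subgroup of finite index. Interlacing therefore holds for every such $\ell\eta$.

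*Step 4: solving the condition.* Write $\langle x\rangle$ for the fractional part of $x$ and $\|x\|$ for its distance to $\mathbb Z$. The periodic function

$$
\chi(x)=1(\langle ax\rangle<\langle a\eta\rangle)-1(\langle bx\rangle<\langle b\eta\rangle)
$$

jumps by $+1$ on $\mathcal A$ and by $-1$ on $\mathcal D$. Under interlacing it cannot take both values $\pm1$.

If $\langle a\eta\rangle\le1-1/b$, then $\chi(j/b)=-1$ when $aj\equiv-1\pmod b$. If $\langle a\eta\rangle\ge1/b$, then $\chi=1$ just to the left of $j/b$ when $aj\equiv1\pmod b$. Consequently,

$$
0<\|\ell a\eta\|<1/b\quad\text{for all $\ell$ coprime to $Q$}. \tag{7}
$$

Since $\|a\eta\|\ge1/Q$, this gives $Q>b$.

Choose $\ell$ so that $\eta$ is replaced by $1/Q$. Then $a/Q<1-1/b$, so $\chi$ takes the value $-1$. Suppose that $a\ge2$. As $x$ runs over $[1/a,1/a+1/Q)$, the first indicator equals one. Meanwhile $bx$ covers an arc of length $b/Q$ that starts at the nonzero point $b/a$ modulo 1. This arc is not contained in $[0,b/Q)$, so $\chi$ also takes the value $+1$, a contradiction. Hence $a=1$ and $\eta=\alpha$.

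The maximum of $\|\ell/Q\|$ over $\ell$ coprime to $Q$ is $1/2-1/(2Q)$ for odd $Q$. It is $1/2-1/Q$ if 4 divides $Q$, and $1/2-2/Q$ otherwise. Thus (7) leaves

$$
(b,Q)\in\{(3,4),(3,6),(3,10),(4,6),(5,6)\},
$$

which is Table 1. Conversely, when $a=1$ and (7) holds, each $\ell\mathcal A$ is a nonzero shift of $\mathcal D$ by less than $1/b$. The lists interlace, so $\varphi$ is algebraic by (B4). This completes the case $H=2$.

*Step 5: three or more cells.* The coefficient $m_{k-1}$ is nonzero for $1\le k<b$. By (2) and Lemma 1(b), if the density with parameters $(\alpha,H)$ is elementary, so are those with parameters $(\alpha+k\sigma,H-1)$ for $1\le k<b$.

Let $H=3$. Then each $\alpha+k\sigma$ is an integer or appears in Table 1. They cannot all be integers, so $\sigma=1/b$ and $\|\alpha+k/b\|<1/b$ for $1\le k<b$. At most two residues can satisfy this inequality, so $b=3$. Among $0,\pm1/10,\pm1/6,\pm1/4,\pm3/10$, only $-1/6$ and $1/6$ differ by $1/3$ modulo 1. Thus $\alpha\equiv1/2\pmod1$, which is (iv).

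An elementary case with $H\ge4$ would produce one with $H=4$ and some concentration $\alpha'$. Both $\alpha'+\sigma$ and $\alpha'+2\sigma$ would then satisfy (iv), which is impossible. ∎

### Proof of Theorem 2

The case $\sigma=0$ is clear, and for positive rational $\sigma$ sufficiency follows from Proposition 1. For $H=2$ and integer $\alpha$, partial fractions in (6) express $\varphi$ through incomplete beta integrals, which are differentially algebraic.

Let $\sigma$ be irrational. Setting $z_1=0$ is a homomorphism on the ring generated by the partial derivatives of $\Phi_{H,\beta}$, so it cannot increase transcendence degree. By (2), differential algebraicity for some $H\ge3$ implies it for two cells with concentration $\alpha+k\sigma$, for every $k\ge H-2$. At most one of these concentrations is an integer. It therefore suffices to show that $\varphi$ is not differentially algebraic when $\alpha\notin\mathbb Z$.

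The idea is that the monodromy of $\varphi$ produces too many solutions of the linearized equation.

*Step 1: an integral representation.* Put $\nu=-\beta-2$ and

$$
g_-(s)=e^s(1-e^{s/\sigma})^\alpha,\qquad g_+(s)=e^s(e^{s/\sigma}-1)^\alpha,\qquad K(s)=(1-e^{-s})^\nu.
$$

The first function is defined on the left half-plane and the others on the right half-plane, with positive values on the real axis. Across the segments $(0,\pm2\pi i\sigma)$ we have $g_+=e^{\pm i\pi\alpha}g_-$.

Comparing coefficients shows that $\Xi(z)$ is a nonzero multiple of $z\int_0^1(1-w^{1/\sigma})^\alpha(1-zw)^\nu dw$. Put $\omega z=e^{-u}$. By (6), $\varphi$ is a nonzero multiple of

$$
Y(u)=G(u)-e^{-2\pi i\sigma}G(u+2\pi i\sigma),\qquad G(u)=\int_{-\infty}^0g_-(s)K(u-s)\,ds.
$$

The function $Y$ is holomorphic and $2\pi i$-periodic on $\operatorname{Re}u>0$. Its second term is holomorphic at the points of $2\pi i\mathbb Z$.

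On the same half-plane define

$$
\delta(u)=\frac1{\Gamma(\nu+1)}\int_0^ug_+(s)K(u-s)\,ds,\qquad \delta_l(u)=\delta(u-2\pi il).
$$

This Riemann–Liouville integral is understood by analytic continuation in $\nu$, in which it is entire.

The function $\delta$ is not identically zero. Indeed, substitute $w=e^s$ and expand $(w^{1/\sigma}-1)^\alpha=\sum_na_n(w-1)^{\alpha+n}$. Fractional integration multiplies $a_n$ by $\Gamma(\alpha+n+1)/\Gamma(\alpha+\nu+n+2)$, which is nonzero for large $n$. Infinitely many $a_n$ are nonzero, since $\{(w^{1/\sigma}-1)/(w-1)\}^\alpha$ has a term in $w^{1/\sigma}$ at $w=0$ and so is not a polynomial.

*Step 2: local monodromy.* Let $A(s,u)$ be holomorphic near $(0,0)$. Consider $\int(-s)^\alpha(u-s)^\nu A\,ds$ along a short segment that reaches 0 from the closed left half-plane. One positive turn of $u$ around 0, starting from $u>0$, adds to it

$$
e^{i\pi\alpha}(1-e^{2\pi i\nu})\int_0^us^\alpha(u-s)^\nu A\,ds. \tag{8}
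$$

For $A=s^n$ and generic exponents, this holds because the singular part is $(-1)^nB(\alpha+n+1,-\alpha-\nu-n-1)\,u^{\alpha+\nu+n+1}$. The general case follows by expansion and continuation in the exponents.

Put $\lambda=e^{2\pi i(\alpha+\nu)}$ and $\kappa=2\pi i\,e^{i\pi(\alpha+\nu)}/\Gamma(-\nu)$, which is nonzero since $-\nu>0$. The factor in (8) equals $\kappa/\Gamma(\nu+1)$. If $T_l$ denotes continuation around $2\pi il$, then

$$
T_lY=Y+\kappa\delta_l,\qquad T_l\delta_l=\lambda\delta_l. \tag{9}
$$

As $u$ approaches the imaginary axis, the path defining $\delta$ has the singularities of $g_+$ on one side and those of $K(u-\cdot)$ on the other. Unless two of them collide along the path, it can be deformed to avoid them. So $\delta$ extends holomorphically across the imaginary axis, except possibly at the points

$$
\pm2\pi i(k\sigma+l),\qquad k,l\in\{0,1,2,\dots\}. \tag{10}
$$

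At $u=\pm2\pi i$ the only collision is at $s=0$. Applying (8), with $g_+=e^{\pm i\pi\alpha}g_-$ and reversed orientation, gives

$$
T_1\delta_0=\delta_0+c_+\delta_1,\qquad T_0\delta_1=\delta_1+c_-\delta_0,\qquad c_\pm=-\frac{e^{\pm i\pi\alpha}\kappa}{\Gamma(\nu+1)}. \tag{11}
$$

In particular, $c_+c_-=-4\lambda\sin^2\pi\nu$.

At $u=2\pi i\sigma$ the only collision is at the other endpoint. Apply (8) with the two factors exchanged, first for $\operatorname{Re}\nu>-1$ and then by continuation. The change in $\delta$ is a nonzero multiple of $(1-e^{2\pi i\alpha})\,\delta(u-2\pi i\sigma)$. Since $\alpha\notin\mathbb Z$, the function $\delta_0$ is singular at $2\pi i\sigma$. By (10) and the irrationality of $\sigma$, every $\delta_l$ with $l\ge1$ is holomorphic there. Translating any linear relation so that its smallest index is 0 now shows that the $\delta_l$, $l\in\mathbb Z$, are linearly independent.

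*Step 3: linearization.* Suppose that $P(Y,Y',\dots,Y^{(n)})=0$, where $P$ is a nonzero polynomial over $\mathbb C$ of minimal degree. By minimality, the operator

$$
L=\sum_{j=0}^n(\partial_jP)(Y,\dots,Y^{(n)})\frac{d^j}{du^j}
$$

is nonzero. Its coefficients are holomorphic and $2\pi i$-periodic on the right half-plane. Its kernel there is therefore finite-dimensional and invariant under translation by $2\pi i$. By Step 2, it contains no nonzero element of $W=\operatorname{span}(\delta_0,\delta_1)$, since the translates of such an element are linearly independent. We derive a contradiction by finding one.

Every continuation of $Y$ solves $P=0$. If $\lambda$ is not a root of unity, (9) shows that $Y+t\delta_0$ is a solution for infinitely many $t$, and hence for all $t$. Differentiating at $t=0$ gives $L\delta_0=0$.

If $\lambda$ is a root of unity, then $(1-\sigma)\beta$ is a nonzero rational number, so $\nu$ is irrational. By (9) and (11), the operator $T=T_1T_0$ on $W$ has determinant $\lambda^2$ and trace $2\lambda\cos2\pi\nu$. Its eigenvalues are $\mu_\pm=\lambda e^{\pm2\pi i\nu}$, which are distinct and are not roots of unity. Also, $TY-Y$ is a nonzero element of $W$, as its coefficient on $\delta_0$ is $\kappa$. Hence

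$$
T^kY=Y+(\mu_+^k-1)w_++(\mu_-^k-1)w_-,
$$

where $w_\pm$ lie in the respective eigenspaces and are not both zero. Take $k$ among the multiples of the order of $\lambda$. Then $Y+(t-1)w_++(t^{-1}-1)w_-$ is a solution for infinitely many $t$, and hence for all $t\ne0$. Differentiating at $t=1$ gives $L(w_+-w_-)=0$, with $w_+-w_-\ne0$. ∎

### Proof of Theorem 3

In the gamma case, $f_t(s)$ is proportional to $s^{t-1}e^{-\tau s}$, and (3) is a Dirichlet density. In the inverse Gaussian case, $f_t(s)$ is proportional to $s^{-3/2}\exp(-\tau s-Ct^2/s)$. Then (3) is $\prod_jx_j^{-3/2}$ times a function of $\sum_jt_j^2/x_j$. This proves (a).

Put $\lambda_t(s)=sf_t'(s)/f_t(s)$, and let $W$ be the span of the functions $s\mapsto\lambda_t(as)$ with $t,a>0$.

*Step 1: a lower bound.* Let $n=\lfloor(H-1)/2\rfloor$. We may assume $n\ge2$, since otherwise the bound is trivial. Suppose that $\lambda_{t_1}(a_1\cdot),\dots,\lambda_{t_n}(a_n\cdot)$ are linearly independent, and set $t_{n+j}=t_j$ for $j\le n$. We show that any formula with $r$ sums has $2r\ge n-1$, which implies $r\ge H/4-1$.

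After a common dilation we may assume $\sum_ja_j=1/3$. For $x\in(0,\infty)^n$ put

$$
G_x(s)=\prod_{j\le n}f_{t_j}(sx_j).
$$

By independence, there are $s_1,\dots,s_n$ such that $x\mapsto\{\log G_x(s_i)\}_{i\le n}$ has nonsingular Jacobian at $a$. So $x\mapsto G_x$ is injective on a neighbourhood $O$ of $a$ in the hyperplane $\sum_jx_j=1/3$.

Fix the last $H-2n$ coordinates, with sum $1/3$, and suppress them from the notation. For $x,x'\in O$, equation (3) becomes

$$
F(x,x')=\int_0^\infty G_x(s)G_{x'}(s)w(s)\,ds,
$$

with a strictly positive weight $w$. At the input $(x,x)$, record the contributions of the first and second blocks of $n$ coordinates to each $S_i$. This defines a continuous map $R:O\to\mathbb R^{2r}$.

If $R(x)=R(x')$, induction on $i$ shows that $S_i$ takes the same value at $(x,x)$, $(x,x')$ and $(x',x')$. Therefore

$$
\int(G_x-G_{x'})^2w=F(x,x)-2F(x,x')+F(x',x')=0,
$$

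and so $x=x'$. Thus $R$ is injective, and invariance of domain gives $2r\ge n-1$.

*Step 2: if $W$ is finite-dimensional, then $\rho$ is a generalized gamma measure.* Let $V$ be spanned by the function $s$ and all $g$ with $sg'(s)\in W$. This space is finite-dimensional and dilation invariant, and it contains the constants and every $\log f_t$. In the variable $y=\log s$, it is therefore the solution space of a linear differential equation with constant coefficients (Anselone and Korevaar, 1964), of order $d$ say. Its elements are exponential polynomials in $y$.

Fix $\theta>0$, and put $\mu=\psi'(\theta)$ and $v=-\psi''(\theta)$. Define

$$
g_t(u)=\log\{t^{1/2}e^{t\psi(\theta)-\theta s}f_t(s)\},\qquad s=t\mu+t^{1/2}u.
$$

By the central limit theorem, the densities $e^{g_t}$ converge weakly to $\mathcal N(0,v)$ as $t\to\infty$. Moreover, $g_t$ satisfies an equation $g_t^{(d)}=\sum_{i<d}b_{i,t}\,g_t^{(i)}$, whose coefficients are $O(t^{-1/2})$ uniformly on $[-1,1]$.

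Let $M_t=\max_{i<d}|g_t^{(i)}(0)|$. If $M_t$ were unbounded as $t\to\infty$, a subsequence of $g_t/M_t$ would converge uniformly on $[-1,1]$ to a nonzero polynomial. Then $e^{g_t}$ would tend uniformly to zero or to infinity on some interval, contradicting the weak limit. So $M_t$ is bounded and the $g_t$ are precompact on $[-1,1]$. The weak limit identifies every limit point. Evaluating at $u=0$ gives

$$
\log f_t(t\mu)=-tI(\mu)-\tfrac12\log\{2\pi t\,v(\mu)\}+o(1),\qquad I(\mu)=\psi(\theta)-\theta\mu,
$$

for every $\mu\in(0,\psi'(0+))$.

As a function of $\mu$, the left-hand side belongs to $V$. Finite-dimensional function spaces are closed under pointwise limits, so first $I$ and then $\log v$ are restrictions of elements of $V$. Now $I''=1/v$. Hence $I''(e^y)$ is both an exponential polynomial and the exponential of one. It is an entire function of exponential type without zeros, so Hadamard's theorem gives $v(\mu)=C\mu^k$.

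Thus $\psi''=-C(\psi')^k$. If $k<1$, then $\psi'$ reaches zero at a finite $\theta$. If $1\le k<2$, then $\psi$ is bounded and $\rho$ is finite. Both are excluded, so $k\ge2$ and

$$
\psi'(\theta)=C'(\theta+\tau)^{\sigma-1},\qquad \sigma\in[0,1),\ \tau\ge0.
$$

Equivalently, $\rho(ds)=As^{-1-\sigma}e^{-\tau s}ds$.

*Step 3: the index is 0 or 1/2.* Suppose that $\sigma>0$ in Step 2. Since $f_t$ is an exponentially tilted stable density, $m(e^y)$ is the exponential of an entire function. As $m(0)\ne0$, the function $m$ has no complex zeros. Hence $m=e^P$ for a real polynomial $P$, whose degree is the order $1/(1-\sigma)$ of $m$. This forces $\sigma\ge1/2$.

If $\sigma>1/2$, the series for $m$ and Watson's lemma give, as $x\to\infty$,

$$
m(-x)=\frac1{\pi\sigma}\operatorname{Im}\Big\{e^{i\pi\sigma}\!\int_0^\infty \exp(-u^{1/\sigma}+xue^{i\pi\sigma})\,du\Big\}
\sim-\frac{\Gamma(1+1/\sigma)\sin(\pi/\sigma)}{\pi\sigma}\,x^{-1-1/\sigma}.
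$$

The constant is nonzero, and such decay is impossible for $e^{P(-x)}$. So $\sigma=1/2$.

*Step 4: conclusion.* For every $\rho$ not covered by (a), Steps 2 and 3 show that $W$ is infinite-dimensional. Step 1 then gives the first claim of (b).

Suppose that $t\mapsto f_t(s)$ is real-analytic. If the functions $\lambda_t(a\cdot)$ with $t<c/H$ spanned a finite-dimensional space, the corresponding $\log f_t$ would lie in a finite-dimensional, dilation-invariant space. Membership of such a space is determined by linear relations among finitely many point values. By analyticity these relations would extend to all $t$, making $W$ finite-dimensional. We can therefore take $t_1,\dots,t_{2n}<c/H$ in Step 1, and choose the remaining $t_j$ so that the total is $c$.

Finally, for stable $\rho$ we have $\lambda_t(s)=\lambda_1(t^{-1/\sigma}s)$. The dilates of a single $\lambda_t$ therefore span $W$, which proves (c). ∎
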